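# Certified $\ell_p$ Robustness via Randomized Smoothing: Tight Radii and Exact Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Rosenfeld and Kolter (2019) proved that the set of perturbations certified by Gaussian smoothing is exactly an $\ell_2$ ball. They conjectured that other noise distributions do the same for other $\ell_p$ balls. We prove this for every $p\in[1,2]$ and every dimension $d$, for all runner-up probabilities down to $e^{-d}$. The radius stays bounded below as $d$ grows, and outside an event of probability $e^{-d}$ the noise has constant size per coordinate. We also extend their tight radius formula from $p=2$ to all $p\in(1,2]$, using explicit i.i.d. noise. Near a tie, this noise certifies a larger $\ell_p$ radius than Gaussian noise of equal variance for every $p\in(1,2)$. Finally, for $d\ge3$ and $p>2$, we show that no noise has worst-case class probabilities that depend only on the $\ell_p$ norm of the perturbation.

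## 1 Introduction

A small, deliberately chosen change to an input can alter the prediction of an accurate classifier. A certified defense rules this out by proving that the prediction is constant on a set around the input. Randomized smoothing does so for base classifiers of any size: it adds noise to the input and returns the most probable label.

Suppose the top label has probability at least $p_A$ and every other label has probability at most $p_B$. For noise $\mathcal N(0,\sigma^2I)$, Cohen et al. (2019) certified the $\ell_2$ radius $\frac\sigma2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$. Their result is sharp in two senses. The radius is *tight*, since no larger ball can be certified. The ball is also *exact*, since no perturbation outside it can be certified. They suggested that other noise distributions might have the second property for general $\ell_p$ balls.

Tight radii have since been found for $\ell_1$, but they do not give exactness. For example, uniform noise on $[-\frac12,\frac12]^d$ certifies
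$$\Big\{\delta:\ \textstyle\prod_i(1-|\delta_i|)_+>1-\frac12(p_A-p_B)\Big\},$$
which is not an $\ell_1$ ball. To our knowledge, no exact noise was known for any $p\neq2$.

This paper extends both properties beyond $\ell_2$ (Table 1).

| Noise | Norm | Tight radius | Exact ball |
|---|---|---|---|
| Gaussian (Cohen et al., 2019) | $\ell_2$ | yes | yes |
| i.i.d. log-concave (Yang et al., 2020) | $\ell_1$ | yes | not in general |
| **Theorem 1** | $\ell_p$, $1<p\le2$ | yes | not claimed |
| **Theorem 2** | $\ell_p$, $1\le p\le2$ | yes | yes |

*Table 1. Sharp guarantees for additive noise.*

Theorem 2 is the main result. Its drawback is that it is an existence theorem with large constants. The noise of Theorem 1 can be sampled from a one-dimensional table.

## 2 Related Work

**Randomized smoothing.** Lecuyer et al. (2019) gave the first guarantee, and Cohen et al. (2019) gave the sharp one. Salman et al. (2019) recast it as a Lipschitz bound. Yang et al. (2020) developed that argument into a general differential method and proved tight $\ell_1$ radii for even, log-concave i.i.d. noise. Theorem 1 uses their method; the new ingredient is the noise. Hong et al. (2022) approximate $\ell_p$ radii numerically for general noise. Mohapatra et al. (2020) and Li et al. (2022) enlarge certificates by gathering more information about the base classifier, whereas we use only $p_A$ and $p_B$.

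**Impossibility results.** For $p>2$, the certifiable radius at a fixed noise level decays with $d$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Theorem 3 gives an obstruction that holds at every noise level, already in dimension three.

**Differential privacy.** Awan and Dong (2022, Remark 4.5) raise the possibility of noise whose guarantee is attained in every direction, and note that Gaussians achieve this for elliptical norms. Rinberg et al. (2025) state that i.i.d. noise with density $q(z)\propto e^{-|z|^p}$, $p\le2$, has the same privacy cost under $\ell_p$ sensitivity in every dimension. This does not yield our theorems. For $1<p<2$ and fixed $t>0$, Laplace's method gives
$$\log\int q(z-t)^\lambda q(z)^{1-\lambda}dz=t^pm(\lambda)+(1-p/2)\log\lambda+O(1)\qquad(\lambda\to\infty),$$
with $m$ independent of $t$. Splitting a shift between two coordinates at fixed $\ell_p$ norm therefore increases its high-order Rényi divergences.

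**Norm-dependent positive definite functions.** Using stable laws to read off $\ell_p$ norms is classical (Bretagnolle et al., 1966; Indyk, 2006). Prescribing the law of the score of a log-concave density is the moment measure problem (Cordero-Erausquin and Klartag, 2015). Misiewicz, Lisitskii and Zastavnyi showed that no nonconstant continuous function of $\|\cdot\|_p$ is positive definite when $p>2$ and $d\ge3$; see Koldobsky (2009). The negative half of Theorem 3 is a local version of the second-derivative argument from that literature.

## 3 Randomized smoothing

Let $\varepsilon$ be a random vector in $\mathbb R^d$ with density $q$. Let $f:\mathbb R^d\to\mathcal Y$ be a base classifier, either deterministic or randomized independently of $\varepsilon$. The smoothed classifier is
$$g(x)=\arg\max_{c\in\mathcal Y}\ \mathbb P(f(x+\varepsilon)=c).$$
We write $g(x)=c$ only when the maximizer is unique. All that is known about $f$ is
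$$\mathbb P(f(x+\varepsilon)=c_A)\ge p_A>p_B\ge\max_{c\ne c_A}\mathbb P(f(x+\varepsilon)=c).\tag1$$
We assume $p_B>0$ and $p_A+p_B\le1\le p_A+(|\mathcal Y|-1)p_B$, so that both bounds can be attained.

The *certified set* $\mathcal C(p_A,p_B)$ consists of those $\delta$ for which $g(x+\delta)=c_A$ for every $f$ satisfying (1). It is determined by the worst-case probabilities
$$\beta_\delta(a)=\inf\{\mathbb E\,h(\varepsilon+\delta):\ 0\le h\le1,\ \mathbb E\,h(\varepsilon)\ge a\}.$$
We call the noise *matched* to a norm if, for all $\delta$ in some neighborhood of $0$, the function $\beta_\delta$ depends only on $\|\delta\|$.

### 3.1 Robustness guarantee

Let $W>0$ be the stable random variable with $\mathbb E e^{-\lambda W}=e^{-\lambda^{p/2}}$, and let $Z$ be an independent standard Gaussian. Then $S=\sqrt W Z$ is symmetric and $p$-stable, and it is integrable when $p>1$. In that case let $F$ be its CDF, and define a CDF $\Phi_p$ by
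$$I(a)=\int_a^1F^{-1}(v)\,dv,\qquad \Phi_p^{-1}(a)=\int_{1/2}^a\frac{dv}{I(v)}.$$

**Theorem 1.** *Let $1<p\le2$, and let the coordinates of $\varepsilon/\sigma$ be i.i.d. with CDF $\Phi_p$. If (1) holds, then $g(x+\delta)=c_A$ for all $\|\delta\|_p<R$, where*
$$R=\frac\sigma2\left(\Phi_p^{-1}(p_A)-\Phi_p^{-1}(p_B)\right).\tag2$$
*No larger $\ell_p$ ball centered at $0$ lies in $\mathcal C(p_A,p_B)$.*

Three comments are in order.

- For $p=2$ we have $W=1$ and $\Phi_2=\Phi$, which recovers the theorem of Cohen et al.
- The radius does not depend on $d$. Converting an $\ell_1$ radius to an $\ell_p$ radius loses a factor $d^{1-1/p}$.
- Gaussian noise also certifies an $\ell_p$ ball, namely the one inscribed in its $\ell_2$ ball. Near a tie, (2) is strictly better, as the next result shows.

**Proposition 1.** *Let $1<p<2$ and $p_B=1-p_A$. As $p_A\downarrow\frac12$, the ratio of (2) to the radius of Gaussian noise with the same variance tends to a limit $\gamma_p>1$. Moreover, $\gamma_p\to\sqrt{6/\pi}\approx1.38$ as $p\downarrow1$.*

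A gain at every $p_A$ is impossible, because at equal variance the two quantile functions have the same $L^2$ norm.

We turn to exactness. Let $\beta_t^*$ be defined like $\beta_\delta$, with $(W,Z)$ and $(W,Z+t\sqrt W)$ in place of $\varepsilon$ and $\varepsilon+\delta$. Let $R_p=R_p(p_A,p_B)>0$ be the unique $t$ with $\beta_t^*(p_A)+\beta_t^*(1-p_B)=1$. This number does not involve $d$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $p\in[1,2]$, $d\ge2$, $\sigma>0$ and $0<\eta\le e^{-d}$, some noise $\varepsilon$ on $\mathbb R^d$ satisfies:*

1. *The noise is matched to $\ell_p$.*
2. *For all $(p_A,p_B)$ with $p_B\ge\eta$, there is $R\in(0,\infty)$ such that*
$$\mathcal C(p_A,p_B)=\{\delta\in\mathbb R^d:\|\delta\|_p<R\}.$$
3. *For fixed $p,p_A,p_B$, we have $R\to\sigma R_p$ as $\eta\to0$, uniformly in $d$. If $p>1$, then $\sigma R_p$ is at least the radius (2), with equality for $p=2$.*
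4. *There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\eta$ and $\mathbb E[\|\varepsilon\|_2^2\mid\mathcal E]\le\eta^{-C/d}\sigma^2d$.*

Part 2 is an exact equality of sets, and one noise serves all the pairs $(p_A,p_B)$. With $\eta=e^{-d}$, part 4 gives mean square $O(\sigma^2)$ per coordinate, as for Gaussian smoothing. The range of $p$ cannot be enlarged:

**Theorem 3.** *For $1\le p\le\infty$, some noise on $\mathbb R^d$ is matched to $\ell_p$ if and only if $p\le2$ or $d\le2$. Matched noise also exists for every norm that embeds isometrically in $L_1$.*

The appendices contain complete proofs. Here is the idea behind Theorem 2.

*Proof sketch.* Let $D$ be diagonal with i.i.d. entries $\sqrt{W_i}$. Then $\|D\delta\|_2$ has the law of $\|\delta\|_p\sqrt W$. Gaussian noise with covariance $D^{-2}$ would therefore be matched to $\ell_p$ if the base classifier were told $D$.

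The classifier sees only a noisy input. We can reveal $D$ by moving each component of the mixture to its own region of space, but there is room for only countably many components. Discretizing the mixture introduces an error that depends on the direction of $\delta$.

To cancel this error we add a small *reserve* of periodic patterns. The reserve is itself matched to $\ell_p$, and reweighting it produces any error with a sufficiently small Fourier transform. We then discretize part of the reserve, cancel the new error with what remains, and repeat. In the limit the error is zero. For $\eta=e^{-d}$, all but $\eta$ of the mass sits in $e^{O(d)}$ components, and these fit in a cube of constant side. ∎

### 3.2 Practical algorithms

The noise of Theorem 1 is sampled as $\varepsilon_i=\sigma\Phi_p^{-1}(U_i)$ with $U_i$ uniform on $(0,1)$. The Monte Carlo procedures PREDICT and CERTIFY of Cohen et al. use only class counts, so they apply to this noise. If $\underline{p_A}>\frac12$ is the lower confidence bound, CERTIFY now returns the $\ell_p$ radius $\sigma\Phi_p^{-1}(\underline{p_A})$. We have not run experiments, and Proposition 1 compares radii at equal class probabilities.

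## 4 Conclusion

Exact certification is available for every $\ell_p$ norm with $1\le p\le2$, at a dimension-free noise level outside an exponentially rare event.

Some questions remain. We do not bound the noise on that rare event, and Theorem 2 does not determine the whole certified set when $p_B<\eta$. We do not know whether exact noise can have independent coordinates for $p<2$. For $p>2$, Theorem 3 does not exclude a noise whose certified sets are balls although $\beta_\delta$ depends on direction.

## References

- Awan, Dong (2022). Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.
- Blum, Dick, Manoj, Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*.
- Bretagnolle, Dacunha-Castelle, Krivine (1966). Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*.
- Cohen, Rosenfeld, Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
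- Cordero-Erausquin, Klartag (2015). Moment measures. *J. Funct. Anal.*
- Herz (1963). A class of negative-definite functions. *Proc. AMS*.
- Hong, Wang, Hong (2022). UniCR: Universally approximated certified robustness via randomized smoothing. arXiv:2207.02152.
- Indyk (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*.
- Koldobsky (2009). A note on positive definite norm dependent functions. *IMS Collections* 5.
- Kumar, Levine, Goldstein, Feizi (2020). Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*.
- Landau (2000). Bessel functions: monotonicity and bounds. *J. London Math. Soc.* 61.
- Lecuyer, Atlidakis, Geambasu, Hsu, Jana (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
- Li, Zhang, Xie, Li (2022). Double sampling randomized smoothing. *ICML*.
- Mohapatra, Ko, Weng, Chen, Liu, Daniel (2020). Higher-order certification for randomized smoothing. *NeurIPS*.
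- Rinberg, Shumailov, Singhal, Cummings, Papernot (2025). Beyond Laplace and Gaussian: Exploring the generalized Gaussian mechanism for private machine learning. arXiv:2506.12553.
- Salman et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.
- Yang, Duan, Hu, Salman, Razenshteyn, Li (2020). Randomized smoothing of all shapes and sizes. *ICML*.

## A Proofs of Theorem 1 and Proposition 1

By scaling, we take $\sigma=1$ in all proofs. For $\tau\ge0$, define the *overlap*
$$O_q(\delta,\tau)=\int\min\{\tau q(z),\,q(z-\delta)\}\,dz\in[0,1].$$

**Lemma 1 (Neyman–Pearson).** *We have*
$$\beta_\delta(a)=\sup_{\tau\ge0}\,[\,O_q(\delta,\tau)-\tau(1-a)\,].\tag3$$
*Moreover, $\delta\in\mathcal C(p_A,p_B)$ if and only if $\beta_\delta(p_A)+\beta_\delta(1-p_B)>1$.*

*Proof.* Let $\lambda=q(\varepsilon-\delta)/q(\varepsilon)$. By the Neyman–Pearson lemma, the optimal $h$ accepts the mass $a$ on which $\lambda$ is smallest, randomizing ties. So $\beta_\delta(a)$ is the integral over $[0,a]$ of the quantile function of $\lambda$. This equals $\sup_\tau[\tau a-\mathbb E(\tau-\lambda)_+]$, and for $0<a<1$ the supremum is attained at the $a$-quantile. Since $\mathbb E(\tau-\lambda)_+=\tau-O_q(\delta,\tau)$, we obtain (3).

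At $x+\delta$, class $c_A$ has probability at least $\beta_\delta(p_A)$, and any other class has probability at most $1-\beta_\delta(1-p_B)$. A single classifier attains both bounds. It gives $c_A$ the mass $p_A$ with the smallest $\lambda$. It gives another class $c_B$ the mass $p_B$ with the largest $\lambda$, together with the region where the noise density vanishes. It spreads the remainder evenly over the other classes. ∎

**Lemma 2.** *Let $y_A,y_B:[0,T]\to[0,1]$ be $C^1$ functions, each satisfying $|y'|\le I(y)$. If $y_A(0)\ge p_A$, $y_B(0)\le p_B$ and $y_A(T)\le y_B(T)$, then $2T\ge\Phi_p^{-1}(p_A)-\Phi_p^{-1}(p_B)$.*

*Proof.* The function $\Phi_p^{-1}\circ y$ is 1-Lipschitz on intervals where $0<y<1$. Let $m$ be the point of $[p_B,p_A]$ nearest to $y_A(T)$. If $m<p_A$, then $y_A$ crosses $[m,p_A]$. If $m>p_B$, then $y_B$ crosses $[p_B,m]$. Hence $T\ge\Phi_p^{-1}(p_A)-\Phi_p^{-1}(m)$ and $T\ge\Phi_p^{-1}(m)-\Phi_p^{-1}(p_B)$. Add the two inequalities. ∎

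**Proof of Theorem 1.** The density of $\Phi_p$ is $\varphi_p=I\circ\Phi_p$. It tends to zero at the ends of its support, because $I(0)=I(1)=0$. Inside the support, $-\varphi_p'/\varphi_p=F^{-1}\circ\Phi_p$. Thus $\varphi_p$ is absolutely continuous with integrable derivative, and the scores $S_i=-\varphi_p'(\varepsilon_i)/\varphi_p(\varepsilon_i)$ are i.i.d. copies of $S$.

Let $\|u\|_p=1$ and $0\le h\le1$, and put $y(t)=\mathbb E\,h(x+tu+\varepsilon)$. Then
$$y'(t)=\mathbb E\Big[h(x+tu+\varepsilon)\sum_iu_iS_i\Big].$$
By stability, $\sum_iu_iS_i$ has the law of $S$. Among $[0,1]$-valued variables of mean $a$, the expected product with $S$ is largest for the indicator of an upper tail. It then equals $I(1-a)=I(a)$. By symmetry, $|y'|\le I(y)$. Applying Lemma 2 to $c_A$ and each other class gives the guarantee.

For tightness, let $f(z)=c_A$ if $z_1-x_1\le\Phi_p^{-1}(p_A)$, and $f(z)=c_B$ if $z_1-x_1>-\Phi_p^{-1}(p_B)$. Spread the rest evenly over the other classes. At $x+Re_1$, the two classes have probabilities $\Phi_p(\Phi_p^{-1}(p_A)-R)$ and $\Phi_p(\Phi_p^{-1}(p_B)+R)$. These are equal, so $Re_1\notin\mathcal C(p_A,p_B)$. ∎

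**Proof of Proposition 1.** Let $m=\mathbb E\sqrt W$, and let $s^2=\int_0^1(\Phi_p^{-1})^2$ be the variance of the noise. Since $I(\frac12)=m/\sqrt{2\pi}$, the limiting ratio is $\gamma_p=1/(ms)$.

Testing $S$ against the event $\{Z>\Phi^{-1}(a)\}$ gives $I(a)\ge m\,\Phi'(\Phi^{-1}(a))$. For $a\ne\frac12$ this event is not an upper tail of $S$, so the inequality is strict. Hence $m|\Phi_p^{-1}(a)|<|\Phi^{-1}(a)|$ for $a\neq\frac12$, and $ms<1$.

As $p\downarrow1$, $S$ converges in law to a Cauchy variable. So $I(\frac12)\to\infty$, while $I(\frac12)-I(a)$ stays bounded on compact subsets of $(0,1)$. Therefore $m\Phi_p^{-1}(a)\to\sqrt{2\pi}(a-\frac12)$. Dominated convergence gives $m^2s^2\to\pi/6$. ∎

## B Proof of Theorem 2

Put $\Lambda=\log(1/\eta)\ge d$. Below, $C$ denotes an absolute constant and $H$ a number at most $\eta^{-C}$. Both may change from line to line. Write $B_t$ for the Euclidean ball of radius $t$, and $|\cdot|$ for the volume of a set. Each of $C^d$, $\Lambda$ and $|B_{C\sqrt\Lambda}|\le(C\Lambda/d)^{d/2}$ is at most $H$.

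We use the notation $\langle t\rangle=\min(t,1/t)$ and $\hat h(\xi)=\int h(z)e^{-2\pi i\xi^Tz}dz$. Let $D=\mathrm{diag}(\sqrt{W_1},\dots,\sqrt{W_d})$, where the $W_i$ are i.i.d. copies of $W$. Comparing Laplace transforms of the squares shows that
$$\|D\delta\|_2\ \text{has the law of}\ \|\delta\|_p\sqrt W.\tag4$$
Four routine estimates, Claims 1–4, are deferred to Section B.5.

### B.1 Patterns

For a real function $u$ and $0<r\le1$, set
$$[u]_r(\delta,\tau)=\min(\tau,r)\,u(\delta)+\min(\tau r,1)\,u(-\delta).$$
Let $q=\sum_kv_k\mathbf 1_{K_k}$ be a density, where the finitely many sets $K_k$ are bounded and disjoint and $v_1\ge v_2\ge\dots>0$. With $\Gamma_{kl}(\delta)=|K_k\cap(K_l+\delta)|$,
$$O_q=\sum_{k,l}\min(\tau v_k,v_l)\,\Gamma_{kl}=\frac12\sum_k[v_k\Gamma_{kk}]_1+\sum_{k<l}[v_k\Gamma_{kl}]_{v_l/v_k}.$$
Collecting equal ratios gives $O_q=\sum_r[u_r]_r$. We call the $u_r$ the *components* of $q$. They are continuous, and
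$$0\le u_r\le1,\qquad u_1(0)=\tfrac12,\qquad u_r(0)=0\quad(r<1).\tag5$$
For invertible $M$, the density $|\det M|\,q(Mz)$ has overlap $O_q(M\delta,\tau)$ and components $u_r\circ M$. The same definitions apply to $\mathbb Z^d$-periodic step functions, if we normalize to mass one per period and integrate over one period.

We use finitely many *patterns*, of two kinds.

**The staircase.** Choose $\varrho=C\sqrt\Lambda$ so that the standard Gaussian density $\varphi$ has mass at most $\eta^2/4$ outside $B_\varrho$. Condition $\varphi$ on $B_\varrho$, cut this ball into $m$ shells of equal width, and average on each shell. Call the result $q_0$; it is bounded by 1. On a shell, $\varphi$ varies by a factor of at most $e^{\varrho^2/m}$. So some $m\le H$ gives $\|q_0-\varphi\|_1\le\eta^2$.

Let $\mathcal R$ be the set of ratios $v_l/v_k$, $k\le l$, of $q_0$. It has at most $H$ elements. The superlevel sets of $q_0$ are centered balls. By the layer-cake formula, $O_{q_0}(\delta,\tau)$ is therefore a nonincreasing function of $\|\delta\|_2$. It vanishes for $\|\delta\|_2>2\varrho$.

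**Periodic patterns.** For $P_0\subset(0,\frac13)\times(0,1)^{d-1}$, put $c_k=|\hat{\mathbf 1}_{P_0}(k)|^2$ for $k\in\mathbb Z^d$. If $P_0$ is the whole box, then $c_{e_1}=3/(4\pi^2)>0.075$, and Parseval's identity gives $\sum_{k\ne0,\pm e_1}c_k=\frac29-2c_{e_1}<0.071$. By Vitali's covering theorem, we can fix a finite union $P_0$ of disjoint balls that fills enough of the box to have
$$c_{e_1}\ge0.07,\qquad\sum_{k\ne0,\pm e_1}c_k\le c_{e_1}.\tag6$$
We use balls because their Fourier transforms decay fast enough in every direction.

Let $P=P_0+\mathbb Z^d$. The periodic patterns are $\mathbf 1_P$ and $\mathbf 1_P+r\mathbf 1_{P+se_1}$, for $r\in\mathcal R$ and $s\in\{\frac13,\frac12,\frac23\}$. The sets $P$ and $P+se_1$ are disjoint. Write
$$\Gamma(\delta)=|P_0\cap(P+\delta)|=\sum_kc_k\cos(2\pi k^T\delta),\qquad\Gamma_s(\delta)=\Gamma(\delta+se_1).$$
The overlaps of the periodic patterns are
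$$O_P=\frac{\min(\tau,1)\,\Gamma}{|P_0|},\qquad O_{r,s}=O_P+\frac{[\Gamma_s]_r}{(1+r)|P_0|}.\tag7$$

Let $\Omega$ be the set of pairs $(j,M)$, where $j$ is a pattern and $M$ is an invertible matrix. For a finite signed measure $\mu$ on $\Omega$, define
$$O_\mu(\delta,\tau)=\int O_j(M\delta,\tau)\,d\mu(j,M).$$
Note that $O_\mu(0,1)=\mu(\Omega)$.

### B.2 The reserve

Let $G$ be a $d\times d$ standard Gaussian matrix, and let $Y$ have density $\frac16e^{-|y|/3}$. Take $G$, $Y$ and $D$ independent. Put $A=e^YGD$, and let $w$ be the density of the first row of $A$.

**Lemma 3.** *There is a measure $\rho$ on $\Omega$, with $0<\rho(\Omega)\le H$, that has two properties.*

1. *For each $\tau$, $O_\rho(\delta,\tau)$ is a nonincreasing function of $\|\delta\|_p$.*
2. *Let $h_r$, $r\in\mathcal R$, be real, continuous and integrable, with $h_r(0)=0$ and $|\hat h_r|\le\kappa w$ almost everywhere. Then $\sum_r[h_r]_r=O_\nu$ for a signed measure $\nu$ with $|\nu|\le\kappa\rho$ and $\nu(\Omega)=0$.*

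*Proof.* Using $\Gamma_{1/2}(0)=0$ for the first identity, we have
$$\Gamma_{1/2}(\delta)=\sum_{k\ne0}(-1)^{k_1+1}c_k\,(1-\cos2\pi k^T\delta),$$
$$\Gamma_{2/3}(\delta)-\Gamma_{1/3}(\delta)=\sum_{k\ne0}2c_k\sin(2\pi k_1/3)\,\sin2\pi k^T\delta.$$
Let $\psi(t)$ be either $1-\cos2\pi t$ or $\sin2\pi t$. Isolate the terms $k=\pm e_1$, noting that $|\sin(2\pi k_1/3)|$ is maximal there. By (6),
$$\psi(\delta_1)=F_\psi(\delta)+\sum_{k\ne0}\theta_k\,\psi(k^T\delta),\qquad\sum_k|\theta_k|\le\tfrac12,$$
where $F_\psi$ is a combination of the three $\Gamma_s$ with coefficients bounded by $C$.

Each $k^T\delta$ is the first coordinate of $M\delta$ for some invertible $M$, so this identity can be substituted into itself. The remainder tends to zero geometrically under iteration. Applying $[\,\cdot\,]_r$ and (7), we obtain for each $r\in\mathcal R$
$$[\psi(\delta_1)]_r=\sum_n\lambda_n\,O_{j_n}(M_n\delta,\tau),\qquad\sum_n|\lambda_n|\le C,\tag8$$
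where the $j_n$ are periodic patterns. The data $(\lambda_n,j_n,M_n)$ depend on $r$ and $\psi$. Define
$$\rho=\sum_{r,\psi,n}|\lambda_n|\cdot\mathrm{Law}(j_n,M_nA).$$
Its mass is positive and at most $H$.

For part 1, consider the Fourier coefficients in $\delta$ of a periodic overlap. They are absolutely summable. By (7) their real parts are nonnegative, because
$$\min(\tau,r)+\min(\tau r,1)\le(1+r)\min(\tau,1).$$
Also,
$$\mathbb E\,e^{2\pi ik^TMA\delta}=\mathbb E\exp\!\big(-2\pi^2e^{2Y}\|M^Tk\|_2^2\,\|D\delta\|_2^2\big).$$
This is real, and by (4) it is a nonincreasing function of $\|\delta\|_p$. Summing proves part 1.

For part 2, let $\xi$ be the first row of $A$. Fourier inversion and $h_r(0)=0$ give
$$h_r(\delta)=-\mathbb E\left[\frac{\operatorname{Re}\hat h_r(\xi)}{w(\xi)}\big(1-\cos2\pi(A\delta)_1\big)+\frac{\operatorname{Im}\hat h_r(\xi)}{w(\xi)}\sin2\pi(A\delta)_1\right].$$
Both ratios are at most $\kappa$ in absolute value. Applying (8) at $A\delta$ expresses $\sum_r[h_r]_r$ as $O_\nu$ with $|\nu|\le\kappa\rho$. Finally, $\nu(\Omega)=O_\nu(0,1)=0$. ∎

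### B.3 Discretization

The next lemma removes all discretization error. It iterates in the manner of the open mapping theorem.

**Lemma 4.** *Let $Q$ be a bounded symmetric set. Let $\mu$ be a finite measure on $\Omega$ with $\mu\ge\kappa\rho$ for some $\kappa>0$. Then there are compactly supported densities $q_n$ and weights $a_n\ge0$, with $\sum_na_n=\mu(\Omega)$, such that*
$$O_\mu(\delta,\tau)=\sum_na_nO_{q_n}(\delta,\tau)\qquad\text{for all }\delta\in Q,\ \tau\ge0.$$

*Proof.* Constants in this proof may depend on all the data. Fix a smooth, compactly supported $\chi$ that equals 1 on $Q$. Choose a compact $\mathcal K\subset\Omega$ carrying at least half of $\mu$, and let $\mu'=\frac12\mu|_{\mathcal K}$.

Restrict a periodic pattern to $[0,b]^d$, where $b$ is a positive integer, and normalize it to a density. Its components are
$$u_r^{(b)}(\delta)=\sum_{z\in\mathbb Z^d}\ \prod_i(1-|z_i|/b)_+\ u_r^{(1)}(\delta+z).$$
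Taking $b=\infty$ gives the periodic components. For the staircase, set $u_r^{(b)}=u_r$.

Partition $\mathcal K$ into finitely many small cells. Replace $\mu'$ on each cell by one representative of equal mass, truncated at $b$. This gives a finite weighted sum $\Sigma$ of overlaps of compactly supported densities. On $Q$,
$$O_{\mu'}-\Sigma=\sum_r[h_r]_r,$$
where $h_r$ is $\chi$ times the difference of the averaged components. By (5), $h_r(0)=0$.

We claim that $|\hat h_r|\le\kappa w/4$ once the cells are small and $b$ is large.

*Large frequencies.* On the support of $\chi$, each $u_r^{(b)}\circ M$ is a sum of boundedly many terms, uniformly over $b$ and $\mathcal K$. Each term is a bounded multiple of a convolution of two ball indicators, composed with $M$. By Claim 2, its Fourier transform is $O((1+\|\xi\|_2)^{-d-2/3})$. Convolution with the Schwartz function $\hat\chi$ preserves this bound. Claim 3 gives $w(\xi)\ge c(1+\|\xi\|_2)^{-d-1/3}$ for some $c>0$. So the claim holds outside a ball that does not depend on the partition or on $b$.

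*Small frequencies.* Inside that ball $w$ is bounded below. Also $|\hat h_r|\le\|h_r\|_1$, which tends to zero as the cells shrink and $b\to\infty$. This proves the claim.

Lemma 3 now gives $O_{\mu'}=\Sigma+O_\nu$ on $Q$, with $|\nu|\le\kappa\rho/4$ and $\nu(\Omega)=0$. Set $\mu_1=\mu-\mu'+\nu$. Then
$$O_\mu=\Sigma+O_{\mu_1}\ \text{on }Q,\qquad\mu_1\ge\tfrac\kappa4\rho,\qquad\mu_1(\Omega)\le\tfrac34\mu(\Omega).$$
Repeat the argument with $\mu_1$. After $n$ rounds the remaining mass, and hence the remaining overlap, lies between $0$ and $(\frac34)^n\mu(\Omega)$. ∎

Lemma 4 does not bound the number of pieces. To control the noise level, we treat most of the mass separately. The *cell* of $D$ is the set of positive diagonal matrices with the same integers $\lfloor\log_2D_{ii}\rfloor$. Claim 4 provides a set $\mathcal T$ with $\mathbb P(D\in\mathcal T)\ge1-\eta^2$, on which
$$\sum_i|\log D_{ii}|\le C\Lambda,\qquad\sum_iD_{ii}^{-2}\le C\Lambda,\qquad\text{the cell of }D\text{ has probability at least }1/H.\tag9$$

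**Lemma 5.** *Let $\kappa=\eta^2/\rho(\Omega)$, and let $u_r$ be the components of $q_0$. There are $D_1,\dots,D_N\in\mathcal T$, with $10\le N\le H$, such that the functions*
$$h_r=\mathbb E[u_r\circ D\mid D\in\mathcal T]-\frac1N\sum_{n=1}^Nu_r\circ D_n$$
*satisfy $|\hat h_r(\xi)|\le\kappa w(\xi)/2$ for all $r\in\mathcal R$ and $\xi\neq0$.*

*Proof.* Fix $D\in\mathcal T$. Let $U_{r,D}$ be the Fourier transform of $u_r\circ D$, and let $t=\|D^{-1}\xi\|_2$. Each shell is a ball or a difference of two balls, with radii in $[1/H,\varrho]$. Claim 2 and the inequality $\langle st\rangle\le\langle t\rangle/\langle s\rangle$ give
$$|U_{r,D}(\xi)|\le\frac{H\,\langle t\rangle^{2/3}}{\det D\;|B_t|}.$$
Within the cell of $D$, the number $t$ changes by a factor of at most 2, and the determinant by a factor of at most $2^d$. Restricting the expectation in Claim 3 to this cell gives
$$w(\xi)\ge\frac{\langle t\rangle^{1/3}}{H\det D\;|B_t|}.\tag{10}$$
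By (9), $t/\|\xi\|_2\in[1/H,H]$. Hence, for some fixed $H_0\le H$,
$$|U_{r,D}(\xi)|\le H_0\,\langle\|\xi\|_2\rangle^{1/3}\,w(\xi).\tag{11}$$
The conclusion therefore holds, for any choice of the $D_n$, outside the annulus $\{\langle\|\xi\|_2\rangle^{1/3}\ge\kappa/(4H_0)\}$.

On the annulus, $1/H\le\|\xi\|_2\le H$, so (10) gives $w\ge\eta^{Cd}$. Each $U_{r,D}$ is $H$-Lipschitz, because $0\le u_r\le1$ and the set $D^{-1}B_{2\varrho}$ has volume and diameter at most $H$. We can therefore cut the annulus into at most $\eta^{-Cd^2}$ parts, on each of which every $U_{r,D}$ varies by at most $\frac\kappa8\inf w$. In each part, choose a point where $w$ is at most twice its infimum on that part. It suffices to have $|\hat h_r|\le\kappa w/8$ at the chosen points.

Draw the $D_n$ independently from the conditional law on $\mathcal T$. By (11) and Hoeffding's inequality, each requirement fails with probability at most $4\exp(-N\kappa^2/(CH_0^2))$. A union bound succeeds once $N\ge C(H_0/\kappa)^2d^2\Lambda$, and this quantity is at most $H$. ∎

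### B.4 Proof of the theorem

**The target.** Consider the probability measure
$$\mu^*=(1-\eta^2)\,\mathrm{Law}(q_0,D)+\kappa\rho,\qquad\kappa=\eta^2/\rho(\Omega).$$
By (4) and Lemma 3, $O_{\mu^*}(\delta,\tau)$ is a nonincreasing function of $\|\delta\|_p$. Set $L=8\varrho$ and $Q=\{\delta:\|\delta\|_p\le L\}$. Since $p\le2$, we have $Q\subset B_L$.

**The pieces.** Let $\mu_{\mathcal T}$ be the part of the first term of $\mu^*$ on which $D\in\mathcal T$. Its mass is $a\ge1-2\eta^2$. Take $D_1,\dots,D_N$ from Lemma 5, and let $q_n(z)=\det D_n\cdot q_0(D_nz)$. The functions $h_r$ of that lemma vanish at $0$. So Lemma 3 gives
$$O_{\mu_{\mathcal T}}=\frac aN\sum_{n=1}^NO_{q_n}+O_\nu,\qquad|\nu|\le\frac\kappa2\rho,\qquad\nu(\Omega)=0.$$
Apply Lemma 4 to the measure $\mu^*-\mu_{\mathcal T}+\nu\ge\frac\kappa2\rho$. We obtain
$$O_{\mu^*}(\delta,\tau)=\sum_{n\ge1}a_nO_{q_n}(\delta,\tau)\qquad(\delta\in Q),\tag{12}$$
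where $\sum_na_n=1$ and $a_n=a/N$ for $n\le N$. Let $E_n$ be the support of $q_n$.

**Placement.** We choose centers $z_1,\dots,z_N$ with a Sidon-type property: whenever $i\ne j$ and $(i,j)\ne(k,l)$,
$$z_i-z_j-z_k+z_l\notin E_i+E_j+E_k+E_l+Q.\tag{13}$$
By (9), the five summands lie in one axis-parallel ellipsoid of volume at most $|B_L|e^{C\Lambda}$. Their sum therefore has volume at most $H$. The left side of (13) is a nonzero integer combination of the centers. So if the centers are independent and uniform in a centered cube of volume $V$, some condition fails with probability at most $N^4H/V$. Thus (13) can be arranged with $\|z_n\|_\infty\le H^{1/d}$.

Say that $\delta$ *links* $(i,j)$, where $i\ne j$, if $E_i+z_i+\delta$ meets $E_j+z_j$. Among the first $N$ pieces, (13) has two consequences. No $\delta\in Q$ links any pair (take $k=l$), and no $\delta\in\mathbb R^d$ links two different ordered pairs.

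Place the remaining pieces one at a time, far enough away that no $\delta\in Q$ links any pair. The noise density is
$$q(z)=\sum_{n\ge1}a_nq_n(z-z_n).$$
For $\delta\in Q$ the overlap splits over the pieces. By (12), $O_q=O_{\mu^*}$ on $Q$.

**Part 1.** By (3), on $Q$ the function $\beta_\delta$ depends only on $\|\delta\|_p$, and it is nonincreasing in $\|\delta\|_p$.

**Part 2.** We first show that no $\delta$ with $\|\delta\|_p\ge L$ is certified. Let $U=\bigcup_{n\le N}(E_n+z_n)$. Then
$$\mathbb P(\varepsilon\in U)=a\ge1-\eta\ge1-p_B\ge p_A.$$
The event $\varepsilon+\delta\in U$ can occur in three ways.

- The noise comes from a piece $n>N$. This has probability at most $2\eta^2$.
- The shift moves it between two of the first $N$ pieces. At most one pair is linked, so this has probability at most $1/N$.
- The shift keeps it in the same piece $n\le N$. This has probability $\lim_{\tau\to\infty}\frac aN\sum_{n\le N}O_{q_0}(D_n\delta,\tau)$.

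The last sum does not decrease when $\delta$ is replaced by $L\delta/\|\delta\|_p\in Q$. By (12), (4) and Claim 1, it is therefore at most
$$\mathbb P(L\sqrt W\le2\varrho)+\eta^2\le e^{-4}+\eta^2.$$
The three bounds total less than $\frac12$. Taking $h=\mathbf 1_U$ gives $\beta_\delta(p_A)\le\beta_\delta(1-p_B)<\frac12$, so $\delta$ is not certified.

On $Q$, the quantity $\beta_\delta(p_A)+\beta_\delta(1-p_B)$ is a nonincreasing function of $\|\delta\|_p$. It is continuous, because translation is continuous in $L^1$. It exceeds 1 at $\delta=0$ and is below 1 at $\|\delta\|_p=L$. By Lemma 1, the certified set is an open $\ell_p$ ball.

**Part 3.** The overlap of the pair defining $\beta_t^*$ is $O_t^*(\tau)=\mathbb E\,O_\varphi(t\sqrt We_1,\tau)$. For each $\tau>0$ it decreases strictly to $0$ in $t$. For $t>0$ and $0<v<1$, the supremum in (3) defining $\beta_t^*(v)$ is attained at some $\tau\in(0,\infty)$. Hence $\beta_t^*(v)$ decreases strictly from $v$ to $0$ as $t$ grows. It is continuous in $t$ and in $v$. In particular, $R_p$ is well defined.

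Let $t=\|\delta\|_p\le L$. Since $\|q_0-\varphi\|_1\le\eta^2$ and the reserve has mass $\eta^2$,
$$|O_q(\delta,\tau)-O_t^*(\tau)|\le\eta(1+\tau).$$
By (3), for $v\in[\eta,1-\eta]$,
$$\beta_t^*(v-\eta)-\eta\le\beta_\delta(v)\le\beta_t^*(v+\eta)+\eta.$$
These bounds do not involve $d$, and $L\to\infty$ as $\eta\to0$. So every fixed $t<R_p$ is eventually certified, and every fixed $t>R_p$ is eventually not. This proves $R\to R_p$.

For $p>1$, the function $y(t)=\mathbb E\,h(W,Z+t\sqrt W)$ has derivative $\mathbb E[h(W,Z+t\sqrt W)\,S]$. Thus $|y'|\le I(y)$. Applying Lemma 2 to the optimal tests at $T=R_p$ shows that $R_p$ is at least (2). For $p=2$ we have $\beta_t^*(v)=\Phi(\Phi^{-1}(v)-t)$, which gives equality.

**Part 4.** Let $\mathcal E=\{\varepsilon\in U\}$. Given $\mathcal E$, the noise is $z_n+D_n^{-1}X$, where $n\le N$ is uniform and $X\sim q_0$ is isotropic. By (9),
$$\mathbb E[\|\varepsilon\|_2^2\mid\mathcal E]\le dH^{2/d}+\frac{\varrho^2}{d}\,C\Lambda\le d\big(H^{2/d}+C(\Lambda/d)^2\big)\le d\,\eta^{-C/d}.\qquad∎$$

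### B.5 Deferred estimates

**Claim 1.** *For $y\ge2$, we have $\mathbb P(W\le1/y)\le e^{-y/4}$ and $\mathbb P(W\ge y)\le2y^{-1/2}$.*

*Proof.* Markov's inequality gives $\mathbb P(W\le1/y)\le\exp(\lambda/y-\lambda^{p/2})$. Take $\lambda=y^2/4\ge1$ and use $p\ge1$. For the second bound, $(1-e^{-1})\,\mathbb P(W\ge y)\le1-\mathbb Ee^{-W/y}\le y^{-1/2}$. ∎

**Claim 2.** *With $t=\|\zeta\|_2$, we have $|\hat{\mathbf 1}_{B_s}(\zeta)|^2\le\langle2\pi st\rangle^{2/3}\,|B_s|/|B_t|$.*

*Proof.* The transform equals $(s/t)^{d/2}J_{d/2}(2\pi st)$. For $\nu\ge1$ and $0<y\le1$, we have $|J_\nu(y)|\le(y/2)^\nu\le y^{1/3}$. For $y\ge1$ we use the bound of Landau (2000): $|J_\nu(y)|\le0.7858\,y^{-1/3}$ for all $\nu>0$ and $y>0$. ∎

**Claim 3.** *With $t=\|D^{-T}\xi\|_2$,*
$$w(\xi)\ge\frac1{Cd^2}\ \mathbb E\,\frac{\langle t\rangle^{1/3}}{|\det D|\;|B_t|}.$$
*In particular, $w(\xi)\ge c(1+\|\xi\|_2)^{-d-1/3}$ for some $c>0$ independent of $\xi$.*

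*Proof.* The first row of $A$ is $D^T(e^YX)$, where $X$ is a standard Gaussian vector. Let $w_0$ be the density of $e^YX$, which is radial. For $\|\zeta\|_2=t$, the number $d\,|B_t|\,w_0(\zeta)$ is the density of $Y+\log\|X\|_2$ at $\log t$. That density equals
$$\tfrac16\,\mathbb E\langle t/\|X\|_2\rangle^{1/3}\ge\tfrac16\langle t\rangle^{1/3}\,\mathbb E\langle\|X\|_2\rangle^{1/3}\ge\frac{\langle t\rangle^{1/3}}{Cd},$$
since $\mathbb P(1\le\|X\|_2\le3\sqrt d)\ge0.4$. Now use $w(\xi)=\mathbb E[\,|\det D|^{-1}w_0(D^{-T}\xi)]$. For the last assertion, restrict $D$ to a compact set of invertible matrices that has positive probability. ∎

**Claim 4.** *For suitable absolute constants, (9) holds with probability at least $1-\eta^2$.*

*Proof.* By Claim 1, $|\log W|$ and $1/W$ have exponential tails, uniformly in $p\in[1,2]$. Since $d\le\Lambda$, Chernoff's bound makes each of the first two conditions fail with probability at most $\eta^2/3$.

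The cells meeting the first condition are indexed by vectors $k\in\mathbb Z^d$ with $\|k\|_1\le C\Lambda$. There are at most $e^{C\Lambda}\sum_ke^{-\|k\|_1}\le3^de^{C\Lambda}=:H_1$ of them. Those with probability below $\eta^2/(3H_1)$ have total probability at most $\eta^2/3$. ∎

## C Proof of Theorem 3

**Existence.** Gaussian noise handles $d=1$, and Theorem 2 handles $p\le2$. Every two-dimensional normed space embeds isometrically in $L_1$ (Herz, 1963). It remains to treat a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, that embeds in $L_1$.

For such a norm, $e^{-\|\delta\|}$ is a characteristic function (Bretagnolle et al., 1966). It is integrable, so its law has a density. Let $D$ have $d$ independent rows with this law. Then $D$ is almost surely invertible, and $D\delta$ is $\|\delta\|$ times a vector of i.i.d. standard Cauchy variables.

Lemmas 3 and 4 and Claim 3 use only two facts about $D$: it is invertible, and the law of $\|D\delta\|_2/\|\delta\|$ does not depend on $\delta$. They therefore hold for this $D$ and this norm. Apply Lemma 4 to $\rho/\rho(\Omega)$, with $Q$ the unit ball, and place the pieces far apart. The overlap of the resulting density depends only on $\|\delta\|$ in $Q$. By (3), the density is matched.

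**Nonexistence.** Let $p>2$ and $d\ge3$. Suppose that $\beta_\delta$ depends only on $\|\delta\|_p$ for $\|\delta\|_p\le L$. By the proof of Lemma 1, $\beta_\delta$ determines the law of the likelihood ratio, and hence the affinity $\int\sqrt{q(z)q(z-\delta)}\,dz$. In this range the affinity therefore equals $\psi_0(\|\delta\|_p)$, for a continuous $\psi_0$ with values in $[0,1]$.

Average over scales:
$$\phi(\delta)=\int_0^1\!\!\int\sqrt{q(z)q(z-s\delta)}\,dz\,ds.$$
By Plancherel's theorem, $\phi(\delta)=\int\cos(2\pi\xi^T\delta)\,d\mu(\xi)$ for an absolutely continuous probability measure $\mu$. For $\|\delta\|_p\le L$ we have $\phi(\delta)=\psi(\|\delta\|_p)$, where $\psi(t)=\frac1t\int_0^t\psi_0$. The function $\psi$ is continuous at $0$, and $|t\psi'(t)|\le1$.

On $\mathbb R^2$, let $k(y)=\prod_{i=1}^2(1-4|y_i|/L)_+$. Then $\hat k\ge0$, and $\hat k>0$ almost everywhere. For $0<t<L/2$, set
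$$\Delta(t)=\frac1{t^2}\int_{\mathbb R^2}k(y)\big[\phi(0,y,\mathbf 0)-\phi(t,y,\mathbf 0)\big]dy=\int\hat k(\xi_2,\xi_3)\,\frac{1-\cos2\pi t\xi_1}{t^2}\,d\mu(\xi).$$
Fatou's lemma gives $\liminf_{t\to0}\Delta(t)>0$.

On the other hand, substituting $y=tv$ gives
$$\Delta(t)=\int_{\mathbb R^2}k(tv)\big[\psi(t\|v\|_p)-\psi(t\|(1,v)\|_p)\big]dv,$$
where the integrand is zero whenever $k(tv)=0$. The integrand tends to $0$ pointwise. Its absolute value is at most
$$\min\Big\{1,\ \log\frac{\|(1,v)\|_p}{\|v\|_p}\Big\}.$$
For finite $p$ this is at most $\min\{1,\|v\|_p^{-p}\}$, and for $p=\infty$ it has compact support. Since $p>2$, it is integrable on $\mathbb R^2$ in both cases. Dominated convergence gives $\Delta(t)\to0$, a contradiction. ∎
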